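# FINITE-TIME POLICY IMPROVEMENT BY TREE SEARCH OF UNLIMITED DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a policy to imitate Monte Carlo Tree Search (MCTS) helps only if the search is better than the policy. The paper *Policy Optimization by Local Improvement through Search* (POLISH) gives such a guarantee for prior-weighted UCT with a value network. Its argument covers one step of lookahead, needs infinitely many simulations, and assumes that returns concentrate. We prove a finite-time guarantee for the same selection rule, on trees of any depth, in stochastic environments, and with no concentration or minimum-gap assumption. Suppose there are $K$ actions, the exploration constant is $c\ge1$, and a leaf is expanded after $T$ visits. After any number $n$ of simulations, the search attains the gain of a greedy improvement step, up to twice the value error and $\tilde O(c\sqrt{K/n}+c\sqrt{K/T})$, provided that noisy actions have a sufficient exploration weight. The depth does not enter, and the horizon enters only through logarithms. For the POLISH rule, the order $c/\sqrt T$ is optimal up to logarithms. If leaves are expanded too early, the search can be worse than its prior after a tower of exponentials of simulations, even with exact values.

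## 1 INTRODUCTION

Many successful reinforcement learning systems alternate between search and imitation (Silver et al., 2017; Anthony et al., 2017). A policy $\pi$ and a value network guide a tree search, and the policy is then trained on the result. POLISH applies this scheme to short segments of the policy's own trajectories.

The main result of that paper, its Theorem 2, justifies the search step. Let $Q^e$ be the action values formed from the network, let $a^*$ maximize $Q^e(s,\cdot)$, and let $\delta$ bound the network's error. If

$$2\gamma\delta\le(1-\pi(a^*|s))\min_{a\ne a^*}\big(Q^e(s,a^*)-Q^e(s,a)\big),\tag{1}$$

then the root visit distribution $\pi_n$ satisfies $\mathbb E_{a\sim\pi_n}Q_\pi(s,a)\ge V_\pi(s)$ as $n\to\infty$. We call this the POLISH theorem. Its proof takes $Q^e$ as the limit of the root estimates, which describes a search of depth one.

Deeper search is harder to analyze, because UCT can need a tower of exponentials of simulations to find an optimal plan (Coquelin & Munos, 2007; Orseau & Munos, 2024). A proof of improvement that passes through convergence inherits this cost. We instead prove an invariant that holds long before convergence: the running average at a node stays close to or above the value of $\pi$.

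This paper contributes three results:

- A finite-time improvement bound for every depth and budget, covering both the POLISH rule and ordinary UCT. Its depth-one case implies the POLISH theorem (Theorem 1).
- A lower bound showing that delayed expansion is necessary and that our dependence on the delay is optimal up to logarithms (Theorem 2).
- A quadratically better dependence on the delay in deterministic environments, when the bonus is weighted by $\sqrt\pi$ (Theorem 3).

## 2 RELATED WORK

**Convergence of MCTS.** Kocsis & Szepesvári (2006) introduced UCT. Shah et al. (2020) pointed out that the concentration of returns used in its analysis had not been established. POLISH assumes this concentration as its Assumption 2. Shah et al. obtain an $O(n^{-1/2})$ rate for a polynomial bonus at fixed depth, and Cömer et al. (2025) treat random transitions. Li et al. (2026) bound the regret of logarithmic UCT on a finite tree, with gap-dependent constants defined recursively over the depth.

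These works compare the search with the best plan in the tree. That benchmark is stronger than ours, but reaching it can take a tower of exponentials in the depth for UCT, and a doubly exponential budget for a polynomial variant (Orseau & Munos, 2024). We know of no earlier improvement guarantee for UCT whose budget is independent of the depth.

**Search as Policy Improvement.** Grill et al. (2020) relate visit counts to a regularized improvement step on the search's own value estimates, and they consider $\sqrt\pi$ weights for UCT. Danihelka et al. (2022) redesign the search so that it improves at any budget when the action values are correctly evaluated. Oren et al. (2026) derive an improvement operator under a Gaussian model of evaluation error. We keep UCT's selection rule and average backups, and we control the estimates that the growing tree actually produces.

**Techniques.** Expansion after a threshold number of visits is standard and was used in AlphaGo (Silver et al., 2016). Comparing indices when an action is selected is the usual UCB argument (Auer et al., 2002). Our treatment of noise is an exponential-moment version of the total-variance argument of Azar et al. (2013). Our lower bound adapts the chain of Coquelin & Munos (2007).

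## 3 BACKGROUND & PRELIMINARIES

**Markov Decision Processes.** The state space is countable and there are $K\ge2$ actions. The discount is $\gamma\in(0,1)$, and $\tau=1/(1-\gamma)$. A simulator returns independent samples $(r,s')$ for a pair $(s,a)$. Rewards are scaled to $[0,1-\gamma]$, so values lie in $[0,1]$. A pair is *deterministic* if $(r,s')$ is constant, and an MDP is deterministic if all its pairs are. We write $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$ as usual.

**Value Networks.** The network is a function $V^e$ with values in $[0,1]$ and $\|V^e-V_\pi\|_\infty\le\delta$. Put $Q^e(s,a)=\mathbb E[r+\gamma V^e(s')]$. A search may consult the network at any depth, so we define $\underline V_0=V^e$ and

$$\underline Q_h(s,a)=\mathbb E[r+\gamma\underline V_{h-1}(s')],\qquad \underline V_h(s)=\min\Big\{V^e(s),\sum_a\pi(a|s)\underline Q_h(s,a)\Big\}.$$

These functions are nonincreasing in $h$, and $\underline Q_\infty$ denotes the limit. By induction $\underline V_h\ge V_\pi-\delta$. Thus

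$$\underline Q_1=Q^e,\qquad \underline Q_h\ge Q_\pi-\gamma\delta\quad(1\le h\le\infty).\tag{2}$$

## 4 THE SEARCH ALGORITHM

### 4.1 MAIN ALGORITHM

Nodes are state-action histories from the root state $s$. Functions of states are evaluated at a node's last state. The parameters are a depth limit $H\in\{1,2,\dots,\infty\}$, an integer expansion threshold $T\ge1$, a constant $c>0$, and weights satisfying

$$c\,\pi(a|s)\le w(s,a)\le c.$$

The POLISH rule is $w=c\pi$, and ordinary UCT is $w=c$. One simulation is one call of Algorithm 1 at the root. All counts start at zero, and ties are broken in a fixed order.

---

**Algorithm 1** VISIT$(x)$

1. If $x$ is not the root, and either $x$ has depth $H$ or $N(x)<T$, treat $x$ as a leaf. Set $Y=V^e(x)$ and go to step 5.
2. Select the action maximizing the index $\bar Q(x,a)+w(x,a)\sqrt{\log N(x)/N(x,a)}$. Untried actions have index $+\infty$.
3. Sample $(r,s')$ and set $Y=r+\gamma\,\mathrm{VISIT}(xas')$.
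4. Include $Y$ in the average $\bar Q(x,a)$ and increment $N(x,a)$.
5. Increment $N(x)$ and return $Y$.

---

### 4.2 THE SEARCH POLICY

Let $\mu^{(k)}$ be the policy that follows the selection rule, with the statistics as they stood before simulation $k$, until it meets a leaf, and then follows $\pi$. The *search policy* $\mu_n$ draws $k$ uniformly from $\{1,\dots,n\}$ and runs $\mu^{(k)}$.

Its first action has exactly the visit distribution $\pi_n(a)=N(s,a)/n$. In a deterministic MDP it follows the visit counts down the whole tree.

## 5 THEORETICAL ANALYSIS

We first explain the performance measure, then state the guarantee and its limits. The proofs are in Appendix A.

### 5.1 MOTIVATION FOR EVALUATING THE WHOLE TRAJECTORY

For $H=1$ we have $V_{\mu_n}(s)=\mathbb E_{a\sim\pi_n}Q_\pi(s,a)$, the quantity in the POLISH theorem. A deeper search may correctly prefer an action with low $Q_\pi$, because it has found a better continuation than $\pi$. We therefore evaluate the first action together with its continuation, through $V_{\mu_n}(s)$.

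### 5.2 UCT AS A LOCAL TRAJECTORY IMPROVEMENT OPERATOR

Put $\Lambda=\log(e\tau^2T)$ and $w_0=\sqrt{6+3\log\tau}$. Call a pair $(s,a)$ *covered* if it is deterministic or $w(s,a)\ge w_0$. Let $\rho$ be the supremum over states of the probability that $\pi$ chooses an uncovered action.

**Theorem 1.** *For every $H$, every $T\ge1$, every $n\ge1$ and every action $a$,*

$$\mathbb E\,V_{\mu_n}(s)\ \ge\ \underline Q_H(s,a)-\gamma\delta-\varepsilon_{\rm root}-\varepsilon_{\rm tree}\ \ge\ Q_\pi(s,a)-2\gamma\delta-\varepsilon_{\rm root}-\varepsilon_{\rm tree},$$

*where*

$$\varepsilon_{\rm root}=\frac{2+c\sqrt{K\log n}}{\sqrt n}+\frac Kn+\frac{\log_2(2n)}{n^{w(s,a)^2/2}},\qquad \varepsilon_{\rm tree}=\frac{3c\sqrt K\Lambda^{3/2}+\Lambda}{\sqrt T}+\frac{3K\Lambda}{T}+\tau\rho.$$

*If $(s,a)$ is deterministic, the last term of $\varepsilon_{\rm root}$ can be omitted. If $H=1$, then $\varepsilon_{\rm tree}$ can be omitted.*

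**Corollary 1 (depth one).** *Let $H=1$, and let $G^e=Q^e(s,a^*)-\mathbb E_{a\sim\pi}Q^e(s,a)$. With $\varepsilon_{\rm root}$ evaluated at $a^*$,*

$$\mathbb E\big[\mathbb E_{a\sim\pi_n}Q_\pi(s,a)\big]-V_\pi(s)\ge G^e-2\gamma\delta-\varepsilon_{\rm root}.$$

The right side of (1) is at most $G^e$, and $\varepsilon_{\rm root}\to0$ whenever $\pi(a^*|s)>0$. So Corollary 1 gives the POLISH theorem, in expectation and with a rate. It also replaces the smallest gap by the average gap, which can be positive when the two best actions tie.

**Corollary 2 (any depth).** *Suppose that all pairs are covered, $c\ge1$, and $G=\max_aA_\pi(s,a)-2\gamma\delta>0$. There is $n_0=\tilde O(Kc^2/G^2)$ such that, for every $H$ and all $T,n\ge n_0$,*

$$\mathbb E\,V_{\mu_n}(s)\ge V_\pi(s)+G/2.$$

*Here $\tilde O$ hides powers of $\log(Kc\tau/G)$.*

The threshold $T$ can stay fixed while $n$ grows, so the guarantee persists however deep the tree becomes.

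All pairs are covered in deterministic MDPs, and for ordinary UCT with $c\ge w_0$. For the POLISH rule with an arbitrary prior we have $\rho\le Kw_0/c$. The same conclusion then holds once $c\ge4\tau Kw_0/G$ and the best root action is covered.

### 5.3 THE EXPANSION THRESHOLD IS NECESSARY

The constant in $2\gamma\delta$ cannot be reduced, even for $H=1$. The network can reverse the order of two absorbing states whose values differ by almost $2\delta$ (compare Singh & Yee, 1994). The next result shows that the term $c/\sqrt T$ is also needed. Let $\mathrm{tow}(1)=10$ and $\mathrm{tow}(i+1)=10^{\mathrm{tow}(i)}$.

**Theorem 2.** *There is a universal $\kappa>0$ with the following property. Let $w=c\pi$, $H=\infty$, $\gamma\ge1/2$, $c>0$ and $T\ge1$, and put $g=\kappa\min\{1,c/\sqrt T\}$. There are a finite deterministic MDP with two actions, a policy $\pi$ of full support, and a budget $n\ge\mathrm{tow}(\lfloor\tau\rfloor)$ such that, with $V^e=V_\pi$,*

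$$\max_aA_\pi(s,a)\ge g\qquad\text{and}\qquad V_{\mu_n}(s)\le V_\pi(s)-g.$$

Consider deterministic two-action problems with exact values, $c\ge1$, and root advantage at least $G\le\kappa$. The two theorems locate a transition at $T=\tilde\Theta(c^2/G^2)$. Above it, every budget beyond $\tilde O(c^2/G^2)$ improves on $\pi$. Below it, and in particular at $T=1$, improvement can fail at a budget that is a tower of height $\lfloor\tau\rfloor$.

### 5.4 SQUARE-ROOT WEIGHTS

The example behind Theorem 2 starts from a mismatch. Among nearly equal actions, the POLISH rule allocates visits in proportion to $\pi^2$. Square-root weights remove this mismatch.

**Theorem 3.** *In a deterministic MDP with $w=c\sqrt\pi$, Theorem 1 holds with*

$$\varepsilon_{\rm tree}=K\Lambda(2+c\sqrt\Lambda)/T.$$

## 6 CONCLUSION AND FUTURE WORK

UCT with delayed expansion secures a greedy step's improvement after a polynomial budget, and it keeps that improvement as the tree grows. For the POLISH rule, the delay cannot be avoided.

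Three questions remain. We do not know whether the factor $\sqrt K$ and the term $\tau\rho$ in $\varepsilon_{\rm tree}$ are tight. Our guarantee concerns following the search policy to a leaf, and does not cover discarding the tree after every action. Finally, these are worst-case results, and we have not studied the choice of $T$ experimentally.

## A PROOFS FROM SECTION 5

We use three classical inequalities.

- *Hoeffding's lemma:* $\log(1-v+ve^{-\eta})\le-\eta v+\eta^2/8$ for $v\in[0,1]$.
- *Hoeffding's maximal inequality:* for i.i.d. $\xi_i\in[0,1]$, the probability that $\sum_{i\le j}(\mathbb E\xi_i-\xi_i)\ge t$ for some $j\le m$ is at most $e^{-2t^2/m}$.
- *Ville's inequality:* a nonnegative martingale of mean one ever reaches $z$ with probability at most $1/z$.

### Proof of Theorem 1

We may assume $H<\infty$. Indeed, the first $n$ simulations are the same for $H=\infty$ and $H=n$, and $\underline Q_n\ge\underline Q_\infty$.

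Attach an independent i.i.d. sequence $(r_i,s_i')_{i\ge1}$ to each node-action pair, and use its $i$-th term at the $i$-th selection of that pair. The successive returns of a node then depend only on the sequences in its subtree. They are defined whether or not the search makes that many visits.

Write $\bar V_x(N)$ for the average of the first $N$ returns of $x$, and $\bar Q_{x,a}(j)$ for the average of the first $j$ returns of $(x,a)$. All returns lie in $[0,1]$. When $x$ is fixed, we write $\bar Q_a$, $\pi_a$ and $w_a$. Put

$$B(N)=\frac KT+\frac1{4\sqrt T}+\frac{3c}2\sqrt{\frac{K\log N}T}.$$

The first lemma bounds the loss at a node in terms of the visits that do not go to its most selected action. This is what keeps losses from growing linearly with depth.

**Lemma 1.** *Let $x$ be a non-root node of depth less than $H$, visited $N>T$ times, with action counts $N_a$. Put $M=\max_aN_a$ and $d=N-M$, so $d\ge T$. Suppose that numbers $u_a\le1$ satisfy, for all $a$ and $1\le j\le M$,*

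$$\bar Q_a(j)\ge u_a-\frac{\sqrt T}{4j},\tag{3}$$

$$\bar Q_a(j)\ge u_a-\frac{w_a}2\sqrt{\frac{\log(T+j)}j}.\tag{4}$$

*Then, with $u=\sum_a\pi_au_a$,*

$$\sum_{a:N_a>0}N_a\big(u-\bar Q_a(N_a)\big)\le B(N)\sqrt{dT}.$$

*Proof.* The last return of each action contributes at most $1$ to the sum. To bound the other returns, fix $a$ with $N_a\ge2$, put $j=N_a-1$, and consider the last selection of $a$.

Its index was finite, so every action $b$ then had a count $j_b$ with $1\le j_b\le N_b$. Let $L$ be the logarithm of the node count at that time. Then $\log(T+j_b)\le L\le\log N$. By the selection rule and (4), for every $b$, including $b=a$,

$$\bar Q_a(j)+w_a\sqrt{L/j}\ \ge\ \bar Q_b(j_b)+w_b\sqrt{L/j_b}\ \ge\ u_b+\tfrac12w_b\sqrt{L/j_b}.$$

Since $w_a\le c$ and $w_b\ge c\pi_b$,

$$u_b-\bar Q_a(j)\le c\sqrt L\Big(\frac1{\sqrt j}-\frac{\pi_b}{2\sqrt{N_b}}\Big).\tag{5}$$

Fix $a_0$ with $N_{a_0}=M$. If $a\ne a_0$, drop the negative term in (5) and average over $b\sim\pi$. This gives $j(u-\bar Q_a(j))\le c\sqrt{N_a\log N}$.

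If $a=a_0$, use (3) for $b=a_0$ and (5) for the other $b$. With $t_b=\pi_b\sqrt j$,

$$j\big(u-\bar Q_{a_0}(j)\big)\le\frac{\sqrt T}4+c\sqrt L\sum_{b\ne a_0}\Big(t_b-\frac{t_b^2}{2\sqrt{N_b}}\Big)\le\frac{\sqrt T}4+\frac c2\sqrt{\log N}\sum_{b\ne a_0}\sqrt{N_b}.$$

The last step maximizes each quadratic in $t_b$. By Cauchy–Schwarz, $\sum_{b\ne a_0}\sqrt{N_b}\le\sqrt{Kd}$. The total is therefore at most $K+\sqrt T/4+\frac32c\sqrt{Kd\log N}$. Since $d\ge T$, this is at most $B(N)\sqrt{dT}$. ∎

We next set up the control of noise. Put $\eta=4\Lambda/\sqrt T$ and

$$\psi(v)=-\eta^{-1}\log(1-v+ve^{-\eta}),\qquad v\in[0,1].$$

This function is increasing and convex, with $\psi(0)=0$, $\psi(1)=1$ and $v-\eta/8\le\psi(v)\le v$. For $r\in[0,1-\gamma]$, the number $r+\gamma v$ is a convex combination of $1$, $v$ and $0$. Hence

$$\psi(r+\gamma v)\le r+\gamma\psi(v).\tag{6}$$

Define random numbers $W_x\in[0,1]$ from the bottom up. At depth $H$, set $W_x=V^e(x)$. For a pair $(x,a)$ at smaller depth, put $\xi_i=r_i+\gamma W_{xas_i'}$. Conditionally on the sequences strictly below $x$, the $\xi_i$ are i.i.d. in $[0,1]$. Let $q_{x,a}$ be their conditional mean. Call $(x,a)$ *good* if, for all $j\ge1$,

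$$\psi(q_{x,a})-\frac1j\sum_{i\le j}\psi(\xi_i)\le\min\Big\{\frac{\sqrt T}{4j},\ \frac{w_a}2\sqrt{\frac{\log(T+j)}j}\Big\}.\tag{7}$$

Let $I_{x,a}$ be the indicator of this event, and set

$$W_x=\min\Big\{V^e(x),\ \sum_a\pi_aq_{x,a}I_{x,a}\Big\}.$$

Finally, put $N_*=e\tau^2T$ and $\ell(N)=B(N_*)\big(1+\log\min\{N,N_*\}\big)$. The function $\ell$ is nondecreasing and bounded by $\ell_*=2\Lambda B(N_*)$.

**Lemma 2.** *For every realization, every non-root node $x$ and every $N\ge1$,*

$$\bar V_x(N)\ge\psi(W_x)-\ell(N).$$

*Proof.* We use induction from depth $H$ upward. If $x$ has depth $H$ or $N\le T$, then $\bar V_x(N)=V^e(x)\ge\psi(W_x)$.

Otherwise, let $n_y\le j$ be the number of times child $y$ is reached in the first $j$ selections of $a$. The induction hypothesis and (6) give

$$\bar Q_a(j)=\frac1j\Big(\sum_{i\le j}r_i+\gamma\sum_{y:n_y>0}n_y\bar V_y(n_y)\Big)\ge\frac1j\sum_{i\le j}\psi(\xi_i)-\gamma\ell(j).\tag{8}$$

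Take $M$ and $d$ as in Lemma 1, and put $u_a=\psi(q_{x,a}I_{x,a})-\gamma\ell(M)$. For good pairs, (3) and (4) follow from (7) and (8). For the other pairs they hold because $u_a\le0$.

By Jensen's inequality, $u\ge\psi(W_x)-\gamma\ell(M)$. The first $T$ returns of $x$ are at least $\psi(W_x)$. So Lemma 1 gives

$$\bar V_x(N)\ge\psi(W_x)-\gamma\ell(M)-B(N)\sqrt{dT}/N.$$

It remains to show that $B(N)\sqrt{dT}/N\le\ell(N)-\gamma\ell(M)$.

If $N\le N_*$, then $T\le d$ gives

$$B(N)\frac{\sqrt{dT}}N\le B(N_*)\frac dN\le B(N_*)\log\frac NM=\ell(N)-\ell(M).$$

If $N>N_*$, use $d\le N$ and the fact that $B(N)/\sqrt N$ decreases for $N\ge e$:

$$B(N)\frac{\sqrt{dT}}N\le B(N_*)\sqrt{\frac T{N_*}}\le(1-\gamma)\ell(N)\le\ell(N)-\gamma\ell(M).\qquad∎$$

**Lemma 3.** *If $x$ has depth $H-h$, then $W_x\le\underline V_h(x)$ and $\mathbb EW_x\ge\underline V_h(x)-\tau\rho-2/T$.*

*Proof.* Deterministic pairs are always good. Consider a pair with $w_a\ge w_0$, and condition on the sequences strictly below $x$.

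The function $e^{-\eta\psi}$ is affine, so $\exp\big(\eta\sum_{i\le j}(\psi(q_{x,a})-\psi(\xi_i))\big)$ is a martingale of mean one. By Ville's inequality, the first bound in (7) fails with probability at most $e^{-\Lambda}\le1/(\tau T)$.

Also $\mathbb E\psi(\xi_i)\ge\psi(q_{x,a})$. By Hoeffding's inequality, the second bound fails with probability at most

$$\sum_{j\ge1}(T+j)^{-w_0^2/2}\le2^{-\frac32\log\tau}\sum_{j\ge1}(T+j)^{-3}\le\frac1{\tau T}.$$

Therefore $\sum_a\pi_a\Pr(I_{x,a}=0)\le\rho+2/(\tau T)$.

Induction on $h$ gives $q_{x,a}\le\underline Q_h(x,a)$ and $W_x\le\underline V_h(x)$. Since $\min\{V^e(x),\cdot\}$ is 1-Lipschitz,

$$\underline V_h(x)-W_x\le\sum_a\pi_a\big(\underline Q_h(x,a)-q_{x,a}\big)+\sum_a\pi_a(1-I_{x,a}).$$

Let $e_h$ be the supremum of $\mathbb E[\underline V_h(x)-W_x]$ over nodes of depth $H-h$. Then $e_0=0$ and $e_h\le\gamma e_{h-1}+\rho+2/(\tau T)$. Summing the geometric series proves the claim. ∎

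We now treat the root. Fix the action $a$ of the theorem, and write $q=q_{s,a}$, $w=w(s,a)$ and $u=q-\eta/8-\ell_*$. By Lemma 2, inequality (8) also holds at the root, so

$$\bar Q_a(j)\ge\frac1j\sum_{i\le j}\xi_i-\eta/8-\ell_*.$$

Let $\mathcal E$ be the event that $\frac1j\sum_{i\le j}\xi_i\ge q-w\sqrt{\log n/(2j)}$ for all $j\le n$. Apply the maximal inequality on each block $2^k\le j<2^{k+1}$, with $m=2^{k+1}$ and $t=w\sqrt{2^{k-1}\log n}$. This gives

$$\Pr(\mathcal E^c)\le\log_2(2n)\,n^{-w^2/2}.$$

For a deterministic pair, $\mathcal E$ is certain.

On $\mathcal E$, the index of $a$ is at least $u$ whenever the root count is at least $\sqrt n$. Consider an action $b$ last selected at such a time. Its index was then at least $u$, and its last return is at least $0\ge u-1$. So its returns sum to at least $N_bu-1-c\sqrt{N_b\log n}$. The remaining actions have at most $\lceil\sqrt n\rceil\le2\sqrt n$ visits in total.

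Off $\mathcal E$, every return is still at least $u-1$. Hence the root returns $Y_1,\dots,Y_n$ satisfy

$$\frac1n\sum_kY_k\ge u-\frac Kn-\frac{2+c\sqrt{K\log n}}{\sqrt n}-\mathbf 1_{\mathcal E^c}.$$

Lemma 3 gives $\mathbb Eq\ge\underline Q_H(s,a)-\tau\rho-2/T$. Moreover,

$$\frac\eta8+\ell_*+\frac2T+\tau\rho=\frac{3c\sqrt K\Lambda^{3/2}+\Lambda}{\sqrt T}+\frac{2K\Lambda+2}T+\tau\rho\le\varepsilon_{\rm tree}.$$

It follows that

$$\mathbb E\Big[\frac1n\sum_kY_k\Big]\ge\underline Q_H(s,a)-\varepsilon_{\rm root}-\varepsilon_{\rm tree}.\tag{9}$$

If $H=1$, then $\bar Q_a(j)$ is exactly the average of the $\xi_i$, and $q=Q^e(s,a)$. We may then take $u=q$ and omit $\varepsilon_{\rm tree}$.

Given the earlier simulations, simulation $k$ follows $\mu^{(k)}$ with fresh transitions and stops at a leaf of depth at least one. Replacing $V^e$ by $V_\pi$ at that leaf changes its return by at most $\gamma\delta$. Thus $\mathbb EV_{\mu^{(k)}}(s)\ge\mathbb EY_k-\gamma\delta$. Averaging over $k$ and using (9) and (2) proves the theorem. ∎

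### Proof of Corollaries 1 and 2

For Corollary 1, take $a=a^*$ and use $V_\pi(s)\le\mathbb E_{a\sim\pi}Q^e(s,a)+\gamma\delta$.

For Corollary 2, take $a$ maximizing $Q_\pi(s,\cdot)$. Then $\rho=0$, and the last term of $\varepsilon_{\rm root}$ is absent or at most $\log_2(2n)/n^3$. Each of the two errors is at most $G/4$ once $n$ and $T$ exceed $\tilde O(Kc^2/G^2)$. ∎

### Proof of Theorem 2

We create a temporary drop in one node's average, and then prolong it through a chain of ancestors. The constants are not optimized.

Every non-absorbing state pays $(1-\gamma)/2$. We measure values and returns as offsets from $1/2$, so a backup multiplies offsets by $\gamma$. An *exit of offset $t$* is an action leading to an absorbing state that pays $(1-\gamma)(1/2+t/\gamma)$ under both actions. All returns of this action have offset $t$. The rewards are admissible if $|t|\le1/4$.

A state has a *dip* $(\epsilon,M)$ if the first $M$ returns of a non-root node at that state average at most $V_\pi-\epsilon$.

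**The first dip.** Let $k$ be the least integer with $k\ge\max\{T,100\}$ and $c^2\log k\le k$. Put

$$\Delta=\frac c{30}\sqrt{\frac{\log k}k}\le\frac1{30},\qquad\epsilon_0=\frac\Delta8.$$

Either $k\le100T$ or $c^2\log k>k-1$. In both cases, $\epsilon_0$ is at least a universal constant times $\min\{1,c/\sqrt T\}$.

State $s_0$ has exits of offsets $-\Delta$ and $3\Delta$, with priors $3/4$ and $1/4$. Its value has offset $0$. Suppose that during the first $k$ selections the second exit is chosen when its count is at least $k/6$. The first exit's count is then between $1$ and $5k/6$, and the logarithm of the node count is at least $\frac12\log k$. So the first exit's bonus exceeds the second's by at least

$$\frac c4\sqrt{\frac{\log k}{2k}}\,\big(3\sqrt{6/5}-\sqrt6\big)>4\Delta,$$

a contradiction.

The second exit is therefore chosen at most $k/6+1\le0.18k$ times. The offsets of the first $T+k\le2k$ returns sum to at most $-0.28k\Delta$. Hence $s_0$ has a dip $(\epsilon_0,T+k)$.

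**Prolonging a dip.** Suppose that a state of offset $v$ has a dip $(\epsilon,M)$ with $M\ge T$. Given $p,\alpha\in(0,1)$, create a parent with two actions. One has prior $p$ and leads to that state. The other is an exit of offset $\gamma v-(1-\alpha)\gamma\epsilon$. The parent's value exceeds the exit's by $p(1-\alpha)\gamma\epsilon$.

After $M$ selections, the first action's average is at least $\alpha\gamma\epsilon\ge\alpha\epsilon/2$ below the exit's. Suppose

$$N\le k^E,\qquad E=\frac Mk\Big(\frac{\alpha\epsilon}{480\,p\,\epsilon_0}\Big)^2.\tag{10}$$

During the parent's first $N$ visits, the first action's bonus at count $M$ is less than $cp\sqrt{E\log k/M}=\alpha\epsilon/2$. That action is thus selected at most $M$ times. So at most $T+M\le2M$ of the first $N$ returns differ from the exit's.

We check below that all offsets of returns lie in $[-\Delta,3\Delta]$, an interval of length $32\epsilon_0$. The parent therefore has a dip

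$$\big(p(1-\alpha)\gamma\epsilon-64\epsilon_0M/N,\ N\big).\tag{11}$$

The same bound on the average holds if the parent is the root.

**The chain.** Build $s_1$ from $s_0$ with $p=10^{-4}$, $\alpha=1/2$ and $N=k^{100}$. Here $E>108$, so (10) holds. By (11), $s_1$ has a dip $(\epsilon_1,kR_1)$ with $\epsilon_1=2\cdot10^{-5}\epsilon_0$ and $R_1=k^{99}$.

Define $R_{i+1}=k^{\lceil\sqrt{R_i}\rceil}$. Then $R_{i+1}\ge R_i^2$, $R_i\ge10^{198i}$ and $\sqrt{R_i}\ge\mathrm{tow}(i)$. Let $h=\lfloor\tau\rfloor$. For $i=1,\dots,h$, build $s_{i+1}$ from $s_i$ with $\alpha=1-p=2^{-i}$ and $N=kR_{i+1}$, and put

$$\epsilon_{i+1}=(1-2^{-i})^2\gamma\epsilon_i-64\epsilon_0R_i/R_{i+1}.$$

We have $\prod_{i\ge1}(1-2^{-i})^2>0.08$, $\gamma^h\ge1/4$ and $64\sum_iR_i/R_{i+1}<10^{-100}$. Hence $10^{-7}\epsilon_0\le\epsilon_i\le\epsilon_0$ for all $i\le h+1$. At step $i$ this gives

$$E\ge10^{-20}4^{-i}R_i\ge1+\lceil\sqrt{R_i}\rceil.$$

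So (10) holds, and by induction $s_i$ has a dip $(\epsilon_i,kR_i)$.

Finally, build the root from $s_{h+1}$ with $p=\alpha=1/2$ and $n=N=kR_{h+2}$. The same estimate gives (10).

To check the range of offsets, note that a step turns a value $v\le0$ into one in $[v-(1-p)\epsilon_0,0]$. The numbers $1-p$ below the root sum to at most $2$. So all new values and exits have offsets in $[-3\epsilon_0,0]\subset[-\Delta,0]$. The offset of any return is a power of $\gamma$ times the offset of an exit or of a non-absorbing state's value. It therefore lies in $[-\Delta,3\Delta]$.

The root's first action has advantage $\gamma\epsilon_{h+1}/4\ge10^{-8}\epsilon_0$. By (11), the root average is at most $V_\pi(s)-10^{-8}\epsilon_0$. This average equals $V_{\mu_n}(s)$, because the MDP is deterministic and $V^e=V_\pi$. ∎

### Proof of Theorem 3

Follow the proof of Theorem 1 with $\psi(v)=v$. All pairs are good, $W_x=\underline V_h(x)$, and the terms $\eta/8$, $2/T$ and $\tau\rho$ disappear. Inequality (8) now gives $\bar Q_a(j)\ge u_a$ for $j\le M$. We show that the conclusion of Lemma 1 then holds with the constant

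$$B=K(1+c\sqrt\Lambda/2)/T.$$

Put $\beta(m)=c\sqrt{\log(T+m)/m}$. For $m\ge1$, the function $\beta(m)$ is nonincreasing, $m\beta(m)$ is nondecreasing, and $\beta(m)\le c\sqrt\Lambda$. Let $m_0=N-T$.

Consider the last selection of an action $a$ with $N_a\ge2$. Let $j_b\ge1$ be the counts at that time, and put $j=N_a-1$ and $m=\sum_bj_b\le m_0$. The bonus of $b$ is $\beta(m)\sqrt{\pi_bm/j_b}$. By convexity of $t\mapsto t^{-1/2}$,

$$\sum_b\pi_b\sqrt{\pi_bm/j_b}\ge1.$$

So the largest index is at least $u+\beta(m)$. Using the AM–GM inequality and then the two monotonicity properties,

$$j\big(\bar Q_a(j)-u\big)\ge\beta(m)\big(j-\sqrt{\pi_amj}\big)\ge\tfrac12\beta(m)(j-\pi_am)\ge\tfrac12\beta(m_0)(N_a-1-\pi_am_0).$$

If $N_a\le1$, there are no returns before the last, and the final expression is nonpositive. Summed over all actions, the final expressions equal $-K\beta(m_0)/2$. The last returns lose at most $K$ more. The total loss is at most $BT\le B\sqrt{dT}$, as claimed.

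The proof of Lemma 2 applies unchanged with this constant $B$. The root argument then gives $\varepsilon_{\rm tree}=\ell_*=2\Lambda B=K\Lambda(2+c\sqrt\Lambda)/T$. ∎
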